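# Strider: 1-bit Updates under Step Decay Have Optimal Rate $T^{-4/3}$ in High-Dimensional Smooth Convex Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimizers such as SignSGD, Lion and Birder move each parameter by plus or minus the learning rate, so an update costs one bit per coordinate and needs no scale factor. We determine how much convergence speed this format loses on smooth convex objectives with a minimizer in a known box. The main results concern *step decay*, in which the learning rate stays constant or is occasionally divided by an integer.

We propose **Strider**, an element-wise adaptive optimizer with 1-bit updates. With $n$ workers and bounded gradient variance, its error after $T$ steps is $O(T^{-4/3}+(nT)^{-1/2})$. We then prove that the exponent $4/3$ is optimal in sufficiently large polynomial dimension. From a fixed starting point, no method with 1-bit updates and step decay improves on it, even with exact gradients, randomization and unlimited memory. Real-valued updates achieve $T^{-2}$, so binarization has a polynomial cost.

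The restriction on the schedule is essential. With 1-bit updates and exact gradients, a tuned linear decay permits $O(T^{-8/5})$, and a specially designed nonincreasing schedule permits $O(T^{-2}\log^2T)$.

## 1 Introduction

Communication is a major cost of distributed training, and one of the cheapest messages is a vector of signs. SignSGD with majority vote [3], Lion [4] and Birder [18] all take, apart from weight decay, steps of the form

$$x_t=x_{t-1}-\alpha_ts_t,\qquad s_t\in\{-1,1\}^d. \tag{1}$$

Peng et al. [18] make a systems case for this format. Birder quantizes the *entire update*, element by element, which avoids computing norms and transmitting scales. They argue that it retains the convergence rate of uncompressed Adam. Their comparison concerns a nonconvex stochastic rate governed by gradient noise. Adding workers reduces this noise, and the deterministic part of the error eventually determines the training time. This leaves a basic question: **how fast can any optimizer with updates (1) converge?**

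For smooth convex objectives, the full-precision answer is Nesterov's $T^{-2}$ [15, 16]. The best earlier guarantee we know for sign steps is $O(1/T)$, proved for steepest descent under the weaker assumption of $\ell_\infty$-smoothness [2, 11]. Unaccelerated descent along a finite set of directions is studied in [14]. Accelerated methods with compressed *gradients* exist [12, 13], but they apply real-valued momentum after decoding and so do not have the form (1).

Earlier lower bounds do not answer the question either. Devolder et al. [7] show that acceleration must accumulate the errors of a general inexact oracle, whereas here the gradients may be exact. Tao et al. [20] use the fact that sign iterates lie on a grid to prove a nonconvex lower bound for SignSGD itself. We need a bound for every rule that chooses the signs.

Our **contributions** concern smooth convex objectives with a minimizer in a known box:

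- We propose Strider, **an element-wise 1-bit optimizer with step decay and error $O(T^{-4/3}+(nT)^{-1/2})$** under bounded variance. It does not need to know the smoothness constants, noise levels or horizon (Section 2 and Theorem 1).
- We prove that **every method with updates (1), step decay and a fixed starting point has worst-case error $\Omega(T^{-4/3})$** when $d\ge CT^8\log(2nT)$. The method may be randomized and may choose its decay times adaptively (Theorem 2).
- We show that **other nonincreasing schedules pass this barrier**. With unquantized gradient messages, the deterministic term improves to $T^{-8/5}$ under a tuned linear decay, and to $T^{-2}\log^2T$ under a specially designed schedule (Section 4).

## 2 One-Bit Accelerated Optimizer Strider

We consider $n$ workers and the problem

$$\min_{x\in\mathbb R^d}f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad x_0=0,$$

where some minimizer lies in $[-R,R]^d$.

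A *menu* is a finite set of positive numbers, fixed in advance, each an integer multiple of the next smaller one. A method uses **step decay** if its learning rates belong to a menu and never increase. Examples are a constant rate and the repeated division by ten used for ResNet-50 in [18].

The design rests on two scales. In round $k$, an accelerated method moves each coordinate by $O(R/k)$. To keep accumulated errors small, it suffices to evaluate its gradient within $O(R/k^{3/2})$ of the intended point in each coordinate. Strider uses this smaller distance as its learning rate and covers the larger one in $O(\sqrt k)$ sign steps. Thus $T$ steps complete about $T^{2/3}$ accelerated rounds.

Below, vector operations are element-wise, $\mathrm{clip}$ truncates to $[-1,1]$, $0/0=0$ and $\mathrm{Sign}(0)=1$.

**Algorithm 1. Strider**

**Input:** $R$. Set $x=y_0=\hat g_0=0$ and $a_k=k(k+1)$. For $k=1,2,\dots$:

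1. *(Server)* Compute
$$m_k=\sum_{l<k}a_l\hat g_l+a_k\hat g_{k-1},\qquad b_k=\Big(\sum_{l<k}a_l^2(\hat g_l-\hat g_{l-1})^2\Big)^{1/2},$$
$$z_k=-R\,\mathrm{clip}(m_k/b_k),\qquad y_k=y_{k-1}+\tfrac3{k+2}(z_k-y_{k-1}).$$
2. Set $M_k=2^{\lfloor\log_4k\rfloor}$ and $\alpha=R/M_k^3$.
3. For $16M_k$ steps, the server broadcasts $s=\mathrm{Sign}(x-y_k)$ and everyone sets $x\leftarrow x-\alpha s$.
4. *(Workers)* After the first $14M_k$ of these steps, each worker averages its stochastic gradients at the next $M_k$ iterates. It sends the average during the last $M_k$ steps.
5. *(Server)* Let $\hat g_k$ be the mean of the received averages.

**Output:** the iterate $x$ at the end of the last completed round.

Strider has two useful properties:

- **It is element-wise.** It computes no norms, and $m_k$ and $b_k$ can be maintained by running sums. Its learning rate is divided by eight at geometrically spaced times.
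- **It can use one bit in both directions.** Suppose the gradient entries are bounded by a known $G$. A worker rounds each entry of its average, without bias, to one of $2^{M_k}$ equally spaced points of $[-G,G]$. It then sends one bit per coordinate in each of the last $M_k$ steps. We call this the *1-bit uplink*.

**Remark.** Step 1 follows the known combination of iterate averaging and optimistic online learning [6, 9, 10], with scale-free regularization [17]. Tracking a target by signs is delta modulation, which is closely related to error feedback [19]. The accumulation estimate for gradients at shifted points is due to [7]. What is new is their use to accelerate (1), and the proof that the resulting exponent is optimal under step decay.

## 3 Theoretical Analysis

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line, and $\|\cdot\|$ is the Euclidean norm.

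**Assumption 1.** [Convexity and bounded minimizer] *The function $f$ is convex and differentiable, and attains its minimum $f^*$ at some $x^*$ with $\|x^*\|_\infty\le R$.*

**Assumption 2.** [Smoothness] *There are $L_1,\dots,L_d>0$ such that, for all $x,y$,*
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\sum_jL_j(y_j-x_j)^2.$$
*We write $\Lambda=\sum_jL_j$.*

**Assumption 3.** [Unbiased and independent noise] *Given the past, the workers' stochastic gradients are independent. That of worker $i$ at $x$ has mean $\nabla f_i(x)$ and variance at most $\sigma_j^2$ in coordinate $j$. We write $\Sigma=\sum_j\sigma_j$.*

**Theorem 1.** *Under Assumptions 1–3, the output $\hat x$ of Algorithm 1 after $T\ge16$ steps satisfies*

$$\mathbb E f(\hat x)-f^*\le C\left(\frac{\Lambda R^2}{T^{4/3}}+\frac{\Sigma R}{\sqrt{nT}}\right).$$

*If all sampled gradient entries are bounded by $G$, the same bound holds with the 1-bit uplink, with an additional term $CdGR/(\sqrt n\,T^2)$.*

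For the lower bound we give the optimizer more freedom. In a **general sign method**, each worker has its own iterate, starting at $0$. At times $t=0,\dots,T$, a controller sees the exact value and gradient of $f$ at all $n$ iterates. Using the whole history and any randomness, it chooses the next common learning rate and a separate step $s\in\{-1,0,1\}^d$ for each worker. It may output any point of $\mathbb R^d$.

**Theorem 2.** *Let $T,n\ge1$, $L,R>0$ and $d\ge CT^8\log(2nT)$. For every general sign method with step decay, there is a function $f$ satisfying Assumptions 1–2 with all $L_j=L$ such that*

$$\mathbb E f(\hat x)-f^*\ge c\,\frac{LdR^2}{T^{4/3}}.$$

Since $\Lambda=Ld$, this matches the deterministic term of Theorem 1 up to a constant. Three consequences follow, with the lower bounds understood for step decay in high dimension.

- **Bounded updates alone lose nothing.** With $s_t\in[-1,1]^d$, a step-decay method can follow $y_k$ exactly, because $\|y_k-y_{k-1}\|_\infty\le6R/k$. Lemma 2 then gives $O(\Lambda R^2/T^2)$ with exact gradients.
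- **Full acceleration needs about $\frac12\log_2T$ bits per coordinate.** A step with entries in $\{-\ell,\dots,\ell\}$ can be replaced by $\ell$ ternary steps. Theorem 2 at horizon $\ell T$ gives error $\Omega((\ell T)^{-4/3})$, so the rate $T^{-2}$ requires $\ell=\Omega(\sqrt T)$.
- **Binarization limits parallelism.** Fix $\Lambda R^2$ and $\Sigma R$, and let $N=nT$ be the number of gradients. Error $O(N^{-1/2})$ requires, and is attained with, $T=\Theta(N^{3/8})$ steps. Full-precision acceleration needs only $O(N^{1/4})$ steps [5].

The proof of Theorem 2 starts from the maximum of linear functions used in [15], with random hidden directions as in [22]. Each direction here has a dense part and a sparse part. The dense parts keep the span of the directions away from the lattice. This lets a smooth convex function reveal only one new direction at a lattice point, and we build such a function by smooth convex interpolation [1, 21]. The sparse parts force about $T^{1/3}$ steps between successive discoveries. Finally, we nest instances at different scales, so that early steps with a large learning rate reveal nothing about the finer instances.

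## 4 Beyond Step Decay

Under step decay, every displacement made so far is a multiple of the current learning rate. Under other schedules, opposite steps of slightly different sizes can produce much finer displacements. The outer loop of Strider can exploit this.

**Theorem 3.** *Suppose Assumptions 1–3 hold, $T\ge48$ is known, and workers send unquantized gradient averages. There are element-wise methods with updates (1) and the following guarantees.*

*(a) With the linear decay $\alpha_t=\eta(T+1-t)$ and a suitable $\eta=\Theta(RT^{-6/5})$,*
$$\mathbb Ef(\hat x)-f^*\le C\left(\frac{\Lambda R^2}{T^{8/5}}+\frac{\Sigma R}{\sqrt{nT}}\right).$$

*(b) With a nonincreasing schedule depending only on $R$ and $T$,*
$$\mathbb Ef(\hat x)-f^*\le C\left(\frac{\Lambda R^2\log^2T}{T^2}+\frac{\Sigma R}{\sqrt{nT}}\right).$$

In the high-dimensional noiseless worst case, linear decay therefore permits polynomially faster convergence than every step-decay schedule.

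## 5 Conclusion

We have determined the optimal rate of 1-bit updates under step decay for high-dimensional smooth convex optimization. The rate is $T^{-4/3}$, and an adaptive element-wise method attains it while keeping linear speedup in the noise term. No choice of momentum, error feedback or randomization improves the exponent, but a different learning-rate schedule can.

# Appendix

## A Theoretical Analysis for Algorithm 1

Write $A_k=\sum_{l\le k}a_l=k(k+1)(k+2)/3$. Then $A_ky_k=A_{k-1}y_{k-1}+a_kz_k$. All $y_k$ and $z_k$ lie in $[-R,R]^d$, and $y_1=0$. In particular,

$$\|y_k-y_{k-1}\|_\infty\le6R/k. \tag{2}$$

### A.1 Auxiliary Lemmas

**Lemma 1.** *For any vectors $\hat g_k$, any coordinate $j$ and any $|u|\le R$,*
$$\sum_{k\le K}a_k\hat g_{k,j}(z_{k,j}-u)\le4Rb_{K+1,j}.$$

**Proof.** Drop the index $j$. Put $S_k=\sum_{l\le k}a_l\hat g_l$ and $D_k=a_k(\hat g_k-\hat g_{k-1})$. Let
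$$W_k=\min_{|z|\le R}\{S_kz+b_kz^2/(2R)\},\qquad W_0=0.$$
The point $z_k$ minimizes $(S_k-D_k)z+b_kz^2/(2R)$ on $[-R,R]$. Hence, for $|z|\le R$,
$$S_kz+\frac{b_kz^2}{2R}\ge S_kz_k+\frac{b_kz_k^2}{2R}+D_k(z-z_k)+\frac{b_k(z-z_k)^2}{2R}.$$
Since $b_k$ is nondecreasing,
$$W_k\ge W_{k-1}+a_k\hat g_kz_k-R\min\{2|D_k|,\,D_k^2/(2b_k)\}.$$
The minimum is at most $3D_k^2/(2b_k+|D_k|)\le3(b_{k+1}-b_k)$. Sum over $k$ and use $W_K\le S_Ku+Rb_K/2$. ∎

**Lemma 2.** *Suppose Assumptions 1–2 hold and $y_k$ is computed by Step 1. Let $\hat g_k=g_k+\zeta_k$, where $g_k$ averages $\nabla f$ over points within $\ell_\infty$-distance $e_k$ of $y_k$. Assume that $e_k$ is deterministic and that $\zeta_k$ has mean zero given the earlier rounds. Then*

$$\mathbb Ef(y_K)-f^*\le\frac C{K^3}\left(K\Lambda R^2+\Lambda\sum_{k\le K}k^3e_k^2+R\sum_j\Big(\sum_{k\le K}k^4\,\mathbb E\zeta_{k,j}^2\Big)^{1/2}\right).$$

*The same bound holds at any point within $\ell_\infty$-distance $e_K$ of $y_K$.*

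**Proof.** Let $\|g\|_*^2=\sum_jg_j^2/L_j$ and $\Delta_k=f(y_k)-f^*$. Let $\ell_k$ be the average of the tangent planes of $f$ at the sampling points of round $k$. Smoothness, convexity and Jensen's inequality give
$$f(y_k)\le\ell_k(y_k)+\tfrac12\Lambda e_k^2,\qquad f^*\ge\ell_k(x^*),$$
$$f(y_{k-1})\ge\ell_k(y_{k-1})+\tfrac12\|g_k-\nabla f(y_{k-1})\|_*^2.$$
Therefore
$$A_k\Delta_k-A_{k-1}\Delta_{k-1}\le a_k\langle g_k,z_k-x^*\rangle+\tfrac12A_k\Lambda e_k^2-\tfrac12A_{k-1}\|g_k-\nabla f(y_{k-1})\|_*^2.$$
For $k\ge2$, the last squared norm is at least $\frac12\|g_k-g_{k-1}\|_*^2-\Lambda e_{k-1}^2$. Also $a_k^2\le9KA_{k-1}$ for $2\le k\le K$. With $V_j=\sum_{k=2}^Ka_k^2(g_{k,j}-g_{k-1,j})^2$, summing yields
$$A_K\Delta_K\le\sum_ka_k\langle g_k,z_k-x^*\rangle+\Lambda\sum_kA_ke_k^2-\sum_j\frac{V_j}{36KL_j}.$$
In expectation we may replace $g_k$ by $\hat g_k$ in the first sum and apply Lemma 1. Since $a_{k+1}\le3a_k$,
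$$b_{K+1,j}\le\sqrt{V_j}+2|g_{1,j}|+4\Big(\sum_ka_k^2\zeta_{k,j}^2\Big)^{1/2}.$$
The first claim follows from Jensen's inequality and the bounds
$$4R\sqrt{V_j}-\frac{V_j}{36KL_j}\le144KL_jR^2,\qquad\|g_1\|_1\le\Lambda(R+e_1).$$
For the second claim, smoothness gives $f(x)-f^*\le2\Delta_K+\Lambda e_K^2$ whenever $\|x-y_K\|_\infty\le e_K$. ∎

### A.2 Proof of Theorem 1

Let $e_k=R/M_k^3$, which is at most $8Rk^{-3/2}$. A sign step reduces a coordinate's distance to its target by $e_k$ until that distance is at most $e_k$. The distance then stays at most $e_k$.

By induction and (2), round $k$ starts within distance
$$8e_k+6R/M_k^2\le14M_ke_k$$
of $y_k$. So all sampling points, and the last iterate of the round, are within $e_k$ of $y_k$. These points are determined by the earlier rounds.

The noise satisfies $\mathbb E\zeta_{k,j}^2\le\sigma_j^2/(nM_k)$. Independent unbiased rounding in the 1-bit uplink adds at most $4G^24^{-M_k}/n$, and $\sum_kk^44^{-M_k}$ converges. Lemma 2 bounds the error after $K$ rounds by
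$$C\left(\frac{\Lambda R^2}{K^2}+\frac{\Sigma R}{\sqrt n\,K^{3/4}}+\frac{dGR}{\sqrt n\,K^3}\right),$$
where the last term appears only with the 1-bit uplink. Round $k$ takes at most $16\sqrt k$ steps, so $K\ge cT^{2/3}$ rounds are completed. ∎

### A.3 Proof of Theorem 3

Both methods compute $y_k$ by Step 1 and output the iterate at the end of round $K$.

**(a)** Set
$$K=\lfloor(T/48)^{4/5}\rfloor,\qquad\eta=RK^{-3/2},\qquad M_k=\big\lceil\sqrt{1+6R/(k\eta)}\,\big\rceil.$$
Consider $2M$ consecutive steps in which a coordinate receives $M$ signs of each kind. Its displacement is $\eta\sum_{l=1}^{2M}l\,s_l$. The sums of the $M$-element subsets of $\{1,\dots,2M\}$ fill an integer interval. Hence every displacement in
$$\eta\{-M^2,-M^2+2,\dots,M^2\}$$
is possible. By (2) and induction, $2M_k$ steps bring every coordinate within $\eta$ of $y_k$.

The sign pattern $(+,-,-,+)$ returns exactly to its starting point. Repeating it gives each worker $M_k$ samples at that point in $4M_k$ steps. Since $K^{1/4}\le M_k\le4K^{3/4}/\sqrt k$, all rounds together take at most $48K^{5/4}\le T$ steps. Apply Lemma 2 with $e_k=\eta$ and $\mathbb E\zeta_{k,j}^2\le\sigma_j^2/(nK^{1/4})$.

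**(b)** Set $J=\lceil\log_2(7T^{3/2})\rceil$ and $K=\lfloor T/(4J)\rfloor$. In round $k$, make $J$ sign moves toward $y_k$ of sizes $(7R/k)2^{-l}$, for $l=1,\dots,J$. By (2) and induction, they reduce the distance from at most $7R/k$ to at most $RT^{-3/2}$. Then make $J$ moves of size zero, sampling after each.

Let $\beta_1,\beta_2,\dots$ be the sizes of all these moves, extended by zeros, and put $B_t=R+\sum_{l\ge t}\beta_l$. Realize move $t$ by two steps with opposite signs and rates $\alpha_{2t-1}=B_t$ and $\alpha_{2t}=B_{t+1}$. This schedule is nonincreasing, and the rounds use $4JK\le T$ steps. Apply Lemma 2 with $e_k=RT^{-3/2}$ and $\mathbb E\zeta_{k,j}^2\le\sigma_j^2/(nJ)$. ∎

## B Theoretical Analysis for the Lower Bound

The notation here is independent of Appendix A. A function is *$M$-smooth* if its gradient is $M$-Lipschitz. Its *jet* at a point is its value and gradient there.

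### B.1 Auxiliary Lemmas

**Lemma 3** ([1, Theorem 2.4]). *Let $E\subset\mathbb R^d$ be nonempty. Suppose $F:E\to\mathbb R$ and $g:E\to\mathbb R^d$ satisfy*
$$F(x)\ge F(y)+\langle g(y),x-y\rangle+\frac{\|g(x)-g(y)\|^2}{2M}\qquad(x,y\in E).$$
*Then the convex envelope of*
$$x\mapsto\inf_{y\in E}\{F(y)+\langle g(y),x-y\rangle+\tfrac M2\|x-y\|^2\}$$
*is $M$-smooth and has jet $(F,g)$ on $E$.*

For $\beta>0$, define the smoothed maximum
$$\Theta_\beta(s)=\max_\mu\{\langle\mu,s\rangle+\tfrac\beta2(1-\|\mu\|^2)\},$$
where $\mu$ ranges over probability vectors. It is convex and nondecreasing, and lies between $\max s$ and $\max s+\beta/2$. Its gradient is the projection of $s/\beta$ onto the simplex. In particular, it is $1/\beta$-smooth, and an entry at least $\beta$ below the maximum has weight zero and can be omitted.

**Lemma 4.** *Let $F\ge0$ be convex and $M$-smooth. Suppose $F(x^\circ)\le\epsilon/8$, $\|x^\circ\|\le r$ and $0<\epsilon\le Mr^2$. Put $F_\infty(x)=3M\|x\|^2-5Mr^2$. There is a convex $CM$-smooth function $f$ such that:*

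1. *$f$ attains its minimum $\epsilon/4$ at $x^\circ$;*
2. *$f$ has the jet of $F_\infty$ wherever $\|x\|\ge3r$;*
3. *$f$ has the jet of $\Theta_{Mr^2}(F,F_\infty)$ wherever $F\ge\epsilon/2$.*

**Proof.** Prescribe the jet of $F$ on $\{F\ge\epsilon/2\}$ and the jet $(\epsilon/4,0)$ at $x^\circ$. We check Lemma 3 with constant $2M$. Only pairs involving $x^\circ$ need checking.

Let $F(y)\ge\epsilon/2$, $g=\nabla F(y)$ and $g^\circ=\nabla F(x^\circ)$. Since $\|\nabla F\|^2\le2MF$, we have $\epsilon/4+\|g\|^2/(4M)\le F(y)$. Since $\|g\|^2\le2\|g-g^\circ\|^2+2\|g^\circ\|^2$, we also have
$$F(y)+\langle g,x^\circ-y\rangle+\frac{\|g\|^2}{4M}\le F(x^\circ)+\frac{\|g^\circ\|^2}{2M}\le\frac\epsilon4.$$
The resulting extension $\tilde F$ is minimized at $x^\circ$, and $0\le\tilde F(x)\le2M\|x\|^2+3Mr^2$.

Take $f=\Theta_{Mr^2}(\tilde F,F_\infty)$. Then $f\ge\tilde F$, with equality for $\|x\|\le r$, and $f$ has the jet of $F_\infty$ for $\|x\|\ge3r$. On the ball of radius $3r$, both inner gradients have norm at most $18Mr$. Hence $f$ is $CM$-smooth. ∎

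**A random block.** Fix an integer $k\ge1$, a multiple $m$ of $k$, and $\rho\ge1$. We work in $\mathbb R^{2m}$ with
$$\mathcal Z=m^{-1/2}\mathbb Z^{2m},\qquad\tau=1/(8k\rho^2).$$

Split the first $m$ coordinates into $k$ equal groups. The *sparse vector* $v_i$ has independent uniform entries $\pm\sqrt{k/m}$ on group $i$ and is zero elsewhere. These vectors are orthonormal, and $\|v_i\|_1=\sqrt{m/k}$.

Let $\xi_{ji}$, for $j\le m$ and $i\le k$, be independent and uniform on $[-\sqrt3,\sqrt3]$. Set $r_{ji}=\xi_{ji}$ if $|\xi_{j1}+\dots+\xi_{jl}|\le2\sqrt k$ for all $l<i$, and $r_{ji}=0$ otherwise. The *dense vector* $h_i$ has entries $r_{ji}/\sqrt m$ on the last $m$ coordinates and is zero elsewhere. Let $H$ be the matrix with columns $h_i$.

By Kolmogorov's inequality, a row of $(r_{ji})$ equals the corresponding row of $(\xi_{ji})$ with probability at least $3/4$. Its entries are martingale differences, so
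$$\mathbb E\,H^\top H=\mathrm{diag}(\nu_i),\qquad\nu_i\in[3/4,1].$$
Also $|\sum_ir_{ji}|\le4\sqrt k$ for every $j$.

The *$i$-th seed* consists of the signs of $v_i$ and the column $(\xi_{ji})_j$. The seeds are independent, and $v_i,h_i$ depend only on the first $i$ seeds. Define
$$u_i=v_i+h_i,\qquad\bar u_i=\frac{u_i}{\sqrt{1+\nu_i}},\qquad w_i=v_i-\frac{h_i}{\nu_i},\qquad p_i(y)=\langle v_i,y\rangle.$$
The point $y^\circ=\rho\sum_iu_i$ satisfies

$$p_i(y^\circ)=\rho\ \text{ for all }i,\qquad\|y^\circ\|_\infty\le4\rho\sqrt{k/m}. \tag{3}$$

Call the block *good* if $\|H^\top H-\mathrm{diag}(\nu_i)\|_{\rm op}\le\tau$ and

$$\mathrm{dist}(Ha,\mathcal Z)\ge\tfrac1{64}\min\{\|a\|,1\}\qquad\text{whenever }\|a\|\le\tau^{-1/2}. \tag{4}$$

**Lemma 5.** *The block fails to be good with probability at most*
$$2k^2e^{-m\tau^2/(18k^2)}+(Ck\rho)^ke^{-m/8}.$$

**Proof.** Hoeffding's inequality, applied to each entry of $H^\top H$ with deviation $\tau/k$, gives the first term. When the operator-norm condition holds, $\|a\|/2\le\|Ha\|\le2\|a\|$.

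Let $a_0=1/\sqrt{12k}$. If $\|a\|\le a_0$, then $|\sum_ir_{ji}a_i|\le1/2$ for every $j$. So $0$ is a nearest lattice point to $Ha$, and (4) follows.

Now fix any $a\ne0$. The variable $X=\sum_ia_i\xi_{ji}$ has an even log-concave density $\phi$ and variance $\|a\|^2$. Such a density is at most $1/\|a\|$ [8]. Its superlevel sets are intervals, so
$$\sum_{l\in\mathbb Z}\phi(x+l)\le1+1/\|a\|\qquad\text{for every }x.$$
With $t=\min\{\|a\|,1\}/16$, this gives $\Pr[\mathrm{dist}(X,\mathbb Z)<t]\le1/4$.

Each row therefore has $\mathrm{dist}(\sum_ir_{ji}a_i,\mathbb Z)\ge t$ with probability at least $1/2$, independently of the other rows. Except with probability $e^{-m/8}$, at least $m/4$ rows do. In that case $\mathrm{dist}(Ha,\mathcal Z)\ge t/2$.

Take a union bound over an $(a_0/200)$-net of $\{a_0\le\|a\|\le\tau^{-1/2}\}$ with at most $(Ck\rho)^k$ points. The distance is 2-Lipschitz in $a$, and $\frac1{32}-\frac1{6400}-\frac1{100}\ge\frac1{64}$. This proves (4). ∎

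Define
$$Q(z)=\|z\|^2-(1-2\tau)\sum_i\langle\bar u_i,z\rangle^2,$$
$$P(y)=\tfrac12\|y\|^2-\tfrac{1-2\tau}2\sum_i\big(|\langle\bar u_i,y\rangle|-\tau\big)_+^2.$$

**Lemma 6.** *For a good block, $Q$ is positive definite, $P$ is nonnegative and 1-smooth, $P-Q/2$ is convex, and $P(y^\circ)\le1$. Moreover, for every $z\in\mathcal Z$ and every $i$,*

$$\min\{\|z\|^2,1\}\le CQ(z),\qquad|\langle w_i,z\rangle|\le3\sqrt{Q(z)},\qquad\frac{|\langle h_i,z\rangle|}{\nu_i}\le3\|z\|^2. \tag{5}$$

**Proof.** Let $\Pi z=\sum_ia_iu_i$ be the orthogonal projection of $z$ onto the span of the $u_i$. Then $\|a\|\le\|\Pi z\|\le2\|a\|$. The Gram matrix of the $\bar u_i$ is within $\tau$ of the identity, so

$$\|z-\Pi z\|^2+\tau\|\Pi z\|^2\le Q(z)\le\|z-\Pi z\|^2+3\tau\|\Pi z\|^2. \tag{6}$$

The function $t^2-(|t|-\tau)_+^2$ is convex and lies in $[0,2\tau|t|]$. Hence $P-Q/2$ is convex and nonnegative. Both $P$ and $\frac12\|y\|^2-P$ are convex, so $P$ is 1-smooth. Since $\|y^\circ\|^2\le3k\rho^2$,
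$$P(y^\circ)\le\tfrac12Q(y^\circ)+\tau\sum_i|\langle\bar u_i,y^\circ\rangle|\le\tfrac92\tau k\rho^2+2\tau k\rho\le1.$$

For $z\in\mathcal Z$, the last $m$ coordinates show that $\|z-\Pi z\|\ge\mathrm{dist}(Ha,\mathcal Z)$. If $\|a\|>\tau^{-1/2}$, then $Q(z)\ge1$. Otherwise (4) applies. In both cases $\min\{\|a\|,1\}\le64\sqrt{Q(z)}$. Together with $\|z\|\le\sqrt{Q(z)}+2\|a\|$, this proves the first bound in (5).

For the second bound, $\langle w_i,u_l\rangle$ is the $(i,l)$ entry of $\mathrm{diag}(\nu)-H^\top H$ divided by $\nu_i$. Thus $|\langle w_i,\Pi z\rangle|\le\frac43\tau\|a\|\le\sqrt{Q(z)}$. Also $\|w_i\|\le2$, so $|\langle w_i,z-\Pi z\rangle|\le2\sqrt{Q(z)}$.

For the third bound, $\|h_i\|_\infty\le\sqrt{3/m}$, and lattice vectors satisfy $\|z\|_1\le\sqrt m\|z\|^2$. ∎

Let $\mathcal K=\{\lambda\in\mathbb R^k:\lambda\ge0,\ \sum_i\lambda_i\le1\}$ and
$$\Gamma(p)=\max\{0,\ \rho-p_1,\dots,\rho-p_k\}=\max_{\lambda\in\mathcal K}\langle\lambda,\rho\mathbf 1-p\rangle.$$

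**Lemma 7.** *There are a 2-smooth function $\Phi:\mathbb R^k\to\mathbb R$ and a 2-Lipschitz map $\lambda:\mathbb R^k\to\mathcal K$ with $|\Phi-\Gamma|\le2$, $\|\nabla\Phi\|_1\le1$ and*

$$\Phi(p')-\Phi(p)+\langle\lambda(p),p'-p\rangle\ge-8\qquad\text{for all }p,p'. \tag{7}$$

*If $|p_l|\le1$ for all $l\ge i$, then $\Phi(p)$, $\nabla\Phi(p)$ and $\lambda(p)$ depend only on $p_1,\dots,p_{i-1}$. In that case $\partial_l\Phi(p)=\lambda_l(p)=0$ for $l>i$.*

**Proof.** Let $\pi(t)=\int_0^t\min\{1,(|s|-1)_+\}\,ds$ and $q=(\pi(p_l))_l$. Both $\pi$ and $\pi'$ vanish on $[-1,1]$, and $|\pi(t)-t|\le3/2$. Define
$$\Phi(p)=\max_{\mu\in\mathcal K}\{\langle\mu,\rho\mathbf 1-q\rangle-\tfrac12\|\mu\|^2\}.$$
Its gradient is the element-wise product of $-(\pi'(p_l))_l$ and $\mathrm{Proj}_{\mathcal K}(\rho\mathbf 1-q)$. This gives the smoothness and the two bounds on $\Phi$.

Set $c_0=0$ and
$$c_i=\Big(1+\max_{l\le i}(\rho-q_l)-\Gamma(q)\Big)_+,\qquad\lambda_i=c_i-c_{i-1}.$$
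The $c_i$ are nondecreasing and at most 1, so $\lambda\in\mathcal K$.

As a function of $q$, the map $\lambda$ is continuous and piecewise affine. At a generic point, let its support be $l_1<\dots<l_e$. Then
$$\lambda_{l_1}=1+\rho-q_{l_1}-\Gamma(q),\qquad\lambda_{l_s}=q_{l_{s-1}}-q_{l_s}\quad(s>1),$$
where $\Gamma(q)$ is $0$ or $\rho-q_{l_e}$. Every row and column of the Jacobian has absolute sum at most 2. Hence $\lambda$ is 2-Lipschitz in $q$, and therefore in $p$.

If $\lambda_i>0$, then $\rho-q_i\ge\Gamma(q)-1$. If $\Gamma(q)>0$, then $\sum_i\lambda_i=1$. So in all cases $\langle\lambda,\rho\mathbf 1-q\rangle\ge\Gamma(q)-1$, and thus $\langle\lambda,\rho\mathbf 1-p\rangle\ge\Gamma(p)-4$. Combining this with $\Gamma(p')\ge\langle\lambda(p),\rho\mathbf 1-p'\rangle$ and $|\Phi-\Gamma|\le2$ proves (7).

Finally, if $|p_l|\le1$ for $l\ge i$, then $q_l=\pi'(p_l)=0$ and $c_l=c_i$ for those $l$. ∎

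Call $y$ *quiet for seed $l$* if $|\langle v_l,y\rangle|\le\tau/2$ and $|\langle h_l,y\rangle|\le\tau/2$.

**Lemma 8.** *There are absolute constants $\theta\in(0,1]$ and $C_0$ such that every good block has a 5-smooth function $\psi$ with the following properties.*

1. *$P+\psi$ is convex. Everywhere, $\|\nabla\psi\|\le C_0$ and $|\psi(y)-\theta\Gamma(p(y))|\le C_0$.*
2. *Suppose $y\in\mathcal Z$ is quiet for all seeds $l>i$ and $|p_i(y)|\le1$. Then the jets of $P$ and $\psi$ at $y$ are given by fixed formulas involving only $y$ and the first $i$ seeds.*

**Proof.** Let $\varphi(y)=\Phi(p(y))$ and $\kappa_i=\partial_i\Phi+\lambda_i$, evaluated at $p(y)$. Then $\|\kappa\|_1\le2$. Define

$$\gamma(y)=\nabla\varphi(y)-\sum_i\kappa_i\frac{h_i}{\nu_i}=-\sum_i\lambda_iv_i+\sum_i\kappa_iw_i. \tag{8}$$

For $y,y'\in\mathcal Z$, put $z=y'-y$ and $\mathcal E=\varphi(y')-\varphi(y)-\langle\gamma(y),z\rangle$. The first form in (8), the smoothness of $\varphi$ and (5) give
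$$\mathcal E\ge-7\|z\|^2.$$
The second form, with (7) and (5), gives
$$\mathcal E\ge-8-6\sqrt{Q(z)}.$$
Use the former when $\|z\|\le1$ and the latter otherwise. The first bound in (5) then yields $\mathcal E\ge-CQ(z)$. The map $\gamma$ is bounded and Lipschitz with absolute constants, so also
$$\|\gamma(y')-\gamma(y)\|^2\le C\min\{\|z\|^2,1\}\le CQ(z).$$

By Lemma 6, the quantity $D=P(y')-P(y)-\langle\nabla P(y),z\rangle$ is at least $Q(z)/2$ and at least $\frac12\|\nabla P(y')-\nabla P(y)\|^2$. For a small absolute $\theta$, it follows that
$$D+\theta\mathcal E\ge\tfrac14\|\nabla P(y')-\nabla P(y)\|^2+\tfrac14\theta^2\|\gamma(y')-\gamma(y)\|^2.$$
Hence the jet $(P+\theta\varphi,\ \nabla P+\theta\gamma)$ on $\mathcal Z$ satisfies Lemma 3 with $M=4$.

Let $\psi$ be its extension minus $P$. Then $\psi$ is 5-smooth and has jet $(\theta\varphi,\theta\gamma)$ on $\mathcal Z$. Every point is within distance 1 of $\mathcal Z$, which gives property 1.

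Under the hypotheses of property 2, the terms with $l>i$ vanish from $P$ and $\nabla P$. Lemma 7 removes those seeds from $\varphi$ and $\gamma$. ∎

### B.2 Proof of Theorem 2

It suffices to construct a $C$-smooth function for $R=1$. The general case follows by taking $(LR^2/C)f(x/R)$. We may assume that the method obeys its update rules on every sequence of answers.

**Step 1: Parameters.** Let $c_1>0$ be a small absolute constant, fixed below. Let $B\ge2$ be the least integer with $4^B\ge T^{1/6}$. For $1\le b\le B$, set
$$\omega_b=16^{b-1}c_1/T.$$
Then $\omega_B\le16c_1T^{-2/3}$.

Choose $\eta_b\in[\omega_b/2,\omega_b]$ so that every menu element that is at least $\omega_b$ is an integer multiple of $\eta_b$. If $\alpha$ is the smallest such element, $\eta_b=\alpha/\lceil\alpha/\omega_b\rceil$ works. If there is none, take $\eta_b=\omega_b$. Set $\eta_0=\eta_1$.

We use independent blocks $b=0,\dots,B$ on disjoint sets of coordinates. Let $k=\lceil25T^{2/3}\rceil$. Take $k_b=k$ for $b<B$ and $k_B=T+2$. Let $m_b$ be a multiple of $k_b$ in $[2^{-b-3}d,\,2^{-b-2}d]$. The blocks use at most $d$ coordinates. Define
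$$\delta_b=\eta_b\sqrt{m_b},\qquad\beta=d\omega_B^2,\qquad\epsilon=\frac{\theta d\omega_1}{2^{10}\sqrt k},\qquad\rho_b=\frac{(b+1)\epsilon}{\theta\delta_b^2}.$$
Finally, let $q_b=\lceil\sqrt k/64\rceil$ for $b<B$ and $q_B=1$.

We have $\sum_b\delta_b^2\le\beta$ and $\beta/\epsilon\le Cc_1$, with $C$ independent of $c_1$. Fix $c_1\le2^{-12}$ so small that

$$(C_0+1)\beta\le\epsilon/16,\qquad q_1\omega_B\le1. \tag{9}$$

Then $\rho_b\ge1$ and $\epsilon\ge cdT^{-4/3}$. Since $\eta_bm_b\ge8^bd\omega_1/256$,

$$4\eta_b\rho_b\sqrt{k_b}\le(b+1)8^{-b}\sqrt{k_b/k}\le1. \tag{10}$$

For $b=B$, the last inequality uses $\sqrt{k_B/k}\le T^{1/6}\le4^B$.

**Step 2: The function.** Suppose all blocks are good. Write $x^b$ for the coordinates of $x$ in block $b$, and rescale that block's functions by
$$P_b(x)=\delta_b^2P(x^b/\delta_b),\qquad\psi_b(x)=\delta_b^2\psi(x^b/\delta_b).$$
Quietness and the coordinates $p_i$ in block $b$ will always refer to $x^b/\delta_b$. Define
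$$F=\sum_bP_b+\Theta_\beta(\psi_0,\dots,\psi_B)+C_0\beta.$$

Each $P_b+\mu_b\psi_b$ is convex for $\mu_b\in[0,1]$. So $F$ is a maximum of convex functions. It is $(6+C_0^2)$-smooth, because the blocks are disjoint and $\|\nabla\psi_b\|\le C_0\sqrt\beta$. Lemma 8 also gives, with $\Gamma$ and $p$ taken in block 0,

$$F(x)\ge\theta\delta_0^2\,\Gamma\big(p(x^0/\delta_0)\big)\ge0. \tag{11}$$

Let $x^\circ$ equal $\delta_by^\circ$ on each block $b$ and zero elsewhere. By (3) and (10), $\|x^\circ\|_\infty\le1$. By Lemmas 6 and 8 and by (9),
$$F(x^\circ)\le(2C_0+\tfrac32)\beta\le\epsilon/8.$$
Let $f$ be the function of Lemma 4, with $r=\sqrt d$ and $M=6+C_0^2$. It is convex, $C$-smooth and minimized at $x^\circ$.

**Step 3: A simulated run.** Time $t$ belongs to:

- phase $B$ if $t=0$ or $\alpha_t\ge\omega_B$;
- phase $b\in\{1,\dots,B-1\}$ if $\omega_b\le\alpha_t<\omega_{b+1}$;
- phase $0$ if $\alpha_t<\omega_1$.

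The phase never increases. During phase $b\ge1$, all iterates lie in $\eta_b\mathbb Z^d$, so $x^b/\delta_b$ lies in the lattice of block $b$.

We run the method against a simulator that reads the seeds gradually. After the iterates at a time in phase $b$ have been chosen, the simulator reads all seeds of the blocks above $b$. If $b\ge1$ and this is time number $1+(i-1)q_b$ of the phase, it also reads seed $i$ of block $b$.

During phase $b\ge1$, at most $1+T/q_b<k_b$ seeds of block $b$ are read. Thus the last seed of block $b$ stays unread during that phase. No seed of block 0 is ever read.

At a query with $\|x\|\ge3r$, the simulator returns the jet of $F_\infty$. At any other query, it computes a tentative jet of $F$ as follows.

- For blocks above $b$, it uses the true jets. It sets $\psi=0$ in any such block that is not good.
- For block $b\ge1$, it uses the formulas of Lemma 8(2), with $i$ the last seed read.
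- For the remaining blocks, it replaces $P$ by half the squared norm and omits $\psi$ from $\Theta_\beta$.

It combines this jet with that of $F_\infty$ as in Lemma 4(3), and returns the result.

Let $\Omega$ be the event that all blocks are good and that every simulated query of norm at most $4r$ is quiet for every seed that was unread when the query was chosen.

Given the simulated history, the unread seeds retain their original independent laws. Fix an unread seed, and condition also on the earlier seeds of its block. The entries of its two vectors are then independent, symmetric and bounded by $\sqrt{3k_b/m_b}$. For $\|x\|\le4r$, our parameter choices and (10) give
$$k_b\le CT,\qquad\tau_b\ge cT^{-2},\qquad m_b\ge cdT^{-1/12},\qquad\|x^b/\delta_b\|\le CT.$$
By Hoeffding's inequality, the query fails to be quiet for this seed with probability at most $4e^{-cd/T^8}$. There are at most $CnT^3$ pairs of a query and a seed. A union bound and Lemma 5 give $\Pr(\Omega)\ge3/4$ when $d\ge CT^8\log(2nT)$.

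**Step 4: On $\Omega$, the simulator returns the true jets of $f$.** Queries with $\|x\|\ge3r$ are covered by Lemma 4(2). Consider a query with $\|x\|<3r$. It is quiet for all seeds of block 0, so (9) and (11) give $F(x)\ge\epsilon/2$. By Lemma 4(3), it suffices to verify the tentative jet of $F$.

*Phase $b\ge1$.* Let $i$ be the last seed read in block $b$. We first show that $|p_i|\le1$. If $b=B$, seed $i$ was unread when $x$ was chosen, so $x$ is quiet for it.

If $b<B$, consider the same worker's query at the time seed $i$ was read, at most $q_b-1$ steps earlier. By (9), that query had norm at most $4r$, so it was quiet for seed $i$. Each later step changed $p_i$ by at most
$$\frac{\alpha_t\|v_i\|_1}{\delta_b}=\frac{\alpha_t}{\eta_b\sqrt k}\le\frac{32}{\sqrt k}.$$
Hence $|p_i|\le\tau_b/2+1/2\le1$.

In both cases $x$ is quiet for the later seeds. Lemma 8(2) therefore shows that the simulator uses the true jets in block $b$.

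The query is also quiet for all seeds of each lower block $b'<b$. So $P_{b'}$ has the jet of half the squared norm. Since the last seed of block $b$ is unread, Lemma 8(1) gives
$$\psi_b(x)\ge(b+1)\epsilon-(C_0+1)\beta,\qquad\psi_{b'}(x)\le b\epsilon+(C_0+1)\beta.$$
By (9), the gap exceeds $\beta$. Omitting the lower blocks from $\Theta_\beta$ is therefore exact.

*Phase 0.* The worker has moved by at most $T\omega_1=c_1$ in $\ell_\infty$ since its last query before this phase. That query had norm at most $4r$, and so was quiet for the last seed of block 1. Hence, in block 1, we now have $p_k\le1+c_1/(\eta_1\sqrt k)$. It follows that
$$\psi_1(x)\ge2\epsilon-(C_0+1)\beta-\frac{\theta c_1\eta_1m_1}{\sqrt k}\ge\tfrac74\epsilon-(C_0+1)\beta.$$
Since $x$ is quiet for all seeds of block 0, $\psi_0(x)\le\epsilon+(C_0+1)\beta$, and $P_0$ has the jet of half the squared norm. The gap again exceeds $\beta$, so the tentative jet is exact.

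By induction on time, the simulated run and the true run with the same random coins coincide on $\Omega$.

**Step 5: The output.** The simulated output $\hat x$ is independent of the seeds of block 0. By the symmetry of $v_1$, it has $p_1\le0$ in that block with probability at least $1/2$. This event and $\Omega$ hold together with probability at least $1/4$.

When both hold, (11) gives $F(\hat x)\ge\theta\delta_0^2\rho_0=\epsilon$. Lemma 4 then gives $f(\hat x)-f^*\ge3\epsilon/4$. Averaging over the seeds, there is a realization with all blocks good for which
$$\mathbb Ef(\hat x)-f^*\ge\tfrac3{16}\epsilon\ge cdT^{-4/3},$$
where the expectation is over the method's coins. ∎

## C Discussion

Theorem 2 is a worst-case statement in which the objective may depend on the starting point and the menu. It does not cover a random real-valued initialization hidden from the objective, learning-rate warm-up, or decoupled weight decay. We have not optimized the dimension requirement.

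Theorem 3 shows that the lower bound cannot extend to all nonincreasing schedules. We do not know whether $8/5$ is the best exponent for linear decay, or whether the logarithms in part (b) are necessary.

All results concern convex objectives. We report no experiments and make no claim about the speed of Strider on neural networks.
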